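# Adaptive Boosting Needs Nearly Uniform Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio [LS08] gave a booster that tolerates random classification noise and is *adaptive*: if a two-sided weak learner has advantage $\gamma_t$ over the target in stage $t=1,\dots,T$, the final error is $\exp(-\Omega(\sum_t\gamma_t^2))$. Their earlier booster [LS05] achieves only $\exp(-\Omega(T\bar\gamma^2))$, where $\bar\gamma$ is the mean advantage.

We show that this improvement is lost when the noise rate may deviate slightly, by $\Delta$, from a constant $\eta\in(0,1/2)$. We consider boosters that filter examples by their noisy labels and weak hypothesis values. A budget $M$ bounds the number of calls and the rarity of the classes on which the weak learner must succeed. For every such booster and *every* list of advantages bounded by $K\bar\gamma$, with $2\le K\le M$, some ordering of the list forces error $\exp(-O(1+T\bar\gamma^2))$, provided that $\Delta/\bar\gamma\ge e^{O(T\bar\gamma^2)}(\log M)^{O(\log K)}$. In particular, at $\Delta=T^{-0.49}$ adaptiveness requires budget $\exp(T^{\Omega(1)})$. Conversely, for small $\Delta$, budget $\mathrm{poly}(T)e^{O(T\Delta^2)}$ gives adaptiveness up to a small constant additive error. If the advantages are non-increasing, a polynomial budget suffices under any Massart noise.

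## 1 Introduction

A boosting algorithm builds an accurate classifier out of weak hypotheses. Some of these hypotheses are better than others, and a good booster gives the better ones more influence. To do so it must tell which ones they are, and when labels are noisy this may be difficult. This paper asks how much the noise can depart from perfect uniformity before the difficulty becomes prohibitive.

**Adaptiveness.** A weak learner is *two-sided* if its hypotheses beat random guessing on the positive and the negative examples separately. Suppose that every hypothesis obtained in stage $t$ has two-sided advantage at least $\gamma_t$, and let $\bar\gamma=\frac1T\sum_{t=1}^T\gamma_t$. The martingale booster of [LS05] sends each example on a walk with unit steps, and has error

$$\exp\left(-\Omega(T\bar\gamma^2)\right).\tag{1}$$

The adaptive martingale booster of [LS08] scales the steps of stage $t$ by $\gamma_t$. Like AdaBoost [FS97], it has error

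$$\exp\Big(-\Omega\Big(\sum_{t=1}^T\gamma_t^2\Big)\Big).\tag{2}$$

If most of the total advantage comes from a $1/K$ fraction of the stages, the exponent in (2) is larger than that in (1) by a factor $\Omega(K)$.

**Noise tolerance.** The main result of [LS08] is that (2) is compatible with random classification noise [AL88], in which every label is flipped with the same probability. A natural next step is Massart noise [MN06], in which the flip probability $\eta(x)$ may depend on the example but is bounded away from $1/2$.

The bound (1) extends to this model at once. With a two-sided weak learner, the booster of [LS05] routes examples without consulting their labels, so it tolerates whatever Massart noise the weak learner tolerates. The booster of [LS08] needs labels for one further task, which is to estimate $\gamma_t$. One might hope to avoid this task, perhaps by comparing the weak hypotheses with each other, or by trying many step sizes in parallel.

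**Our contributions: the cost of adaptiveness.** We show that in general it cannot be avoided efficiently. Let $|\eta(x)-\eta|\le\Delta$ for a constant $\eta\in(0,1/2)$. We study boosters that see an example only through its noisy label and the values of the weak hypotheses. A booster with budget $M$ makes at most $M$ calls, and is promised nothing about a class that passes its filter with probability below $1/M$. Its computation and its supply of noisy data are unlimited.

- *The non-adaptive bound is optimal.* Take any list of advantages with maximum at most $K\bar\gamma$, where $2\le K\le M$, and suppose that $\Delta/\bar\gamma\ge e^{O(T\bar\gamma^2)}(\log M)^{O(\log K)}$. If the list is presented in an unknown order, no booster improves the exponent in (1) by more than a constant factor and an additive constant (Theorem 3). These constants do not depend on $K$.
- *The threshold is near $\Delta=T^{-1/2}$.* A guarantee of the form (2), even with additive error $1/4$, requires budget $\exp((\Delta\sqrt T)^{\Omega(1)})$ once $\Delta\sqrt T$ is large (Corollary 4). Budget $\mathrm{poly}(T)\exp(O(\Delta^2T))$ suffices for it when $\Delta$ is below a small constant (Theorem 9). For polynomial budgets this locates the threshold up to polylogarithmic factors.
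- *The order matters.* If the advantages are non-increasing, which is the motivating case in [LS08], budget $\mathrm{poly}(T)/\epsilon$ gives error $O(\epsilon+\exp(-\Omega(\sum_t\gamma_t^2)))$ under arbitrary Massart noise (Theorem 8).

**Earlier lower bounds.** Freund [Fre95] proved that $\Omega(\log(1/\epsilon)/\gamma^2)$ calls are needed to boost a fixed advantage $\gamma$ to error $\epsilon$. Long and Servedio [LS11] proved a lower bound on the number of stages of parallel calls, and our model is a noisy version of theirs. Lower bounds for more general parallel boosters appear in [KL24, LWY24]. These arguments use noiseless labels. Since (2) is attainable there, they cannot separate (1) from (2).

Kalai and Servedio [KS05] and Diakonikolas et al. [DIK+21] showed that ordinary weak learners cannot be efficiently boosted past the noise rate, under random and Massart noise respectively. Those results concern the final accuracy and assume one-way functions. Ours is unconditional within its model, and concerns the rate of convergence in a setting where any accuracy can be reached. We measure advantage against the target, as in [KS05, LS05, LS08]. In [DIK+21] it is measured against the noisy labels. A booster can then observe it directly, and we claim no lower bound under that convention.

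**Our approach.** Each of our weak hypotheses has two parts. The first is a fresh coin with advantage of order $\bar\gamma$, a variant of the construction in [Fre95, LS11]. The second is a linear function of a vector $z$ of features, which is the same vector in every stage. The target depends slightly on $z$ along a secret direction, and the noise cancels this dependence exactly. The linear part adds or removes advantage according to its inner product with the secret direction. The small amount of information in $z$ is thus credited to the weak learner again and again, without the booster being able to detect it.

The inner products must be skewed: occasionally large and positive, but never negative enough to cancel the coin. They must also be nearly unchanged when examples are conditioned on any of the booster's $M$ filters. We get both properties by factoring a nonnegative polynomial of degree $O(\log K)$.

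## 2 Preliminaries

Examples $x$ are drawn from a distribution $\mathcal D$ over a domain $X$, and the target is $c:X\to\{-1,1\}$. The noisy label $y$ equals $-c(x)$ with probability $\eta(x)$ and $c(x)$ otherwise. The *error* of a classifier is its probability of disagreeing with $c$.

We fix $\eta\in(0,1/2)$, and constants may depend on it. By *$(\eta,\Delta)$-noise* we mean that $|\eta(x)-\eta|\le\Delta$ for all $x$. We always assume that $0<\Delta\le\frac12\min\{\eta,\frac12-\eta\}$, so $\Delta\le 1/8$.

**Boosters.** A booster may be randomized, knows $T,\eta,\Delta$, and runs for $T$ stages. In each stage it submits a batch of *filters*. A filter $w$ assigns to a labeled example an acceptance probability in $[0,1]$, which is a function of $y$ and of the values at $x$ of the hypotheses from earlier stages. For each filter the weak learner returns a hypothesis $h:X\to[-1,1]$.

After each stage the booster is told the exact joint distribution of $y$ and all hypothesis values so far. Its final classifier is any function of the hypothesis values, possibly randomized. For a branching program booster, the filter at a node is the probability of reaching that node.

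A booster with *budget* $M$ submits at most $M$ filters in total, and may rely on the following promise.

**Definition 1** *A hypothesis $h$ has* two-sided advantage $\gamma$ *on a filter $w$ if*

$$\mathbf E[w\,\mathbf 1_{c=\sigma}\,\sigma h]\ \ge\ \gamma\,\mathbf E[w\,\mathbf 1_{c=\sigma}]$$

*for each $\sigma\in\{-1,1\}$ with $\mathbf E[w\,\mathbf 1_{c=\sigma}]\ge1/M$. The weak learner* keeps the schedule $\gamma_1,\dots,\gamma_T>0$ *if every hypothesis returned in stage $t$ has two-sided advantage $\gamma_t$ on its filter.*

This is the definition in [LS08], except that nothing is required on a class so rare that more than $M$ draws are needed, on average, to supply one example of it. Increasing $M$ only strengthens the promise.

**Fourier analysis.** Write $f:\{-1,1\}^n\to\mathbb R$ as $f(u)=\sum_S\hat f(S)u^S$, where $u^S=\prod_{i\in S}u_i$. Norms of functions refer to the uniform distribution. The hypercontractive inequalities (see [O'D14, Chapter 9]) state that for $q\ge2$ and $0\le\rho\le1$,

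$$\|f\|_q^2\le\sum_S(q-1)^{|S|}\hat f(S)^2,\qquad \sum_S\rho^{|S|}\hat f(S)^2\le\|f\|_{1+\rho}^2 .\tag{3}$$

If $0\le f\le e^L$ with $L\ge1$ and $\mathbf E f=1$, then $\|f\|_{1+1/L}\le e$. Taking $\rho=1/L$ gives the standard consequence

$$\sum_{|S|=j}\hat f(S)^2\le e^2L^j.\tag{4}$$

Using such bounds to limit the effect of conditioning is a familiar technique in communication complexity; see e.g. [GKK+07].

## 3 Hiding the advantages of a two-sided weak learner

In this section we construct the hard instances. Let $M\ge16$ and $2\le K\le M$, and put $q=\ln(100M)$. Let $\gamma_1,\dots,\gamma_T>0$ have mean $\bar\gamma$ and maximum at most $K\bar\gamma$. We assume that, for a sufficiently large constant $C=C(\eta)$,

$$\Delta/\bar\gamma\ \ge\ e^{CT\bar\gamma^2}(\ln M)^{C\ln K}.\tag{5}$$

The following lemma, proved in Section 4.1, supplies the secret direction $\varphi(a)$ and the direction $\psi(u_t)$ used in stage $t$. We write $\|B\|_F$ for the Frobenius norm of a matrix.

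**Lemma 2** *There are integers $n$ and $d\le(\ln M)^{O(\ln K)}$, a number $\kappa\ge1$ bounded by an absolute constant, and maps $\varphi,\psi:\{-1,1\}^n\to\mathbb R^d$ whose values have Euclidean norm at most $\sqrt{\kappa d}$, with the following properties. Let $a,u_1,\dots,u_T$ be independent and uniform in $\{-1,1\}^n$, and put $k_t=\kappa+\langle\varphi(a),\psi(u_t)\rangle$.*

*(a) With probability at least $0.99$, there is a permutation $\pi$ such that $\gamma_{\pi(t)}\le\bar\gamma k_t$ for all $t$.*

*(b) For every fixed matrix $B$ with $\|B\|_F\le5q$, we have $\mathbf{Pr}\big[|\varphi(a)^\top B\,\psi(u_t)|>1\big]\le\frac1{100M}$.*

Choose $g\in[32\kappa\bar\gamma/\eta,\ 64\kappa\bar\gamma/\eta]$ so that $1/(2g)$ is an integer. By (5) this is possible, and

$$g\le\tfrac14,\qquad K\bar\gamma\le\tfrac12,\qquad \Delta/\bar\gamma\ge32\kappa d^2e^{3g^2T}.\tag{6}$$

Set

$$\lambda=\cos\frac{2\pi g}{3}\ \ge e^{-3g^2},\qquad \alpha=\frac{\Delta}{2d\sqrt\kappa},\qquad \beta_t=\frac{8\bar\gamma}{\alpha\lambda^{T-t+1}} .$$

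**The walk.** Let $\omega=(\xi_1,\xi_1',\dots,\xi_T,\xi_T')$ consist of independent uniform signs, and let $\omega_{<t}$ denote those with index less than $t$. We define a martingale $V_t$ with $V_0=0$.

If $|V_{t-1}|=1$, then $V_t=V_{t-1}$. Otherwise let $V'=V_{t-1}+g\xi_t$, and put

$$V_t=\begin{cases}V'&\text{if }|V'|<1/2,\\ (1+\xi_t')V'&\text{if }|V'|=1/2.\end{cases}$$

Thus on reaching $\pm1/2$ the walk either jumps to $\pm1$ or restarts at $0$. We call it *decided* when it is at $\pm1$, and *undecided* when it is in $(-1/2,1/2)$.

Let $\chi(v)=\cos(2\pi v/3)$ for $|v|<1/2$, and let $\chi(\pm1)=0$. On undecided positions $1/2\le\chi\le1$. Since $\cos(\pi/3)=1/2$ is the average of $\chi(0)$ and $\chi(\pm1)$, averaging $\chi(V_t)$ over $\xi'_t$ gives $\cos(2\pi V'/3)$ in both of the cases above. Hence, when $V_{t-1}$ is undecided,

$$\mathbf E[\xi_tV_T\mid\omega_{<t}]=g,\qquad \mathbf E[\chi(V_T)\mid\omega_{<t}]=\lambda^{T-t+1}\chi(V_{t-1}),\qquad \big|\mathbf E[\xi_t\chi(V_T)\mid\omega_{<t}]\big|\le2g.\tag{7}$$

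For the last bound, note that the expectation equals $-\lambda^{T-t}\sin(2\pi V_{t-1}/3)\sin(2\pi g/3)$, and the first sine is at most $\sqrt3/2$ in absolute value.

**The target and the noise.** Fix $a$. Let $z$ be uniform in $\{-1,1\}^d$ and independent of $\omega$, and put

$$H=\alpha\,\chi(V_T)\,\langle\varphi(a),z\rangle,\qquad\text{so that } |H|\le\Delta/2 .$$

Let $p_\eta(\tau\mid\sigma)$ be $1-\eta$ if $\tau=\sigma$ and $\eta$ otherwise. The true and noisy labels are drawn according to

$$\mathbf{Pr}[c=\sigma,\ y=\tau\mid\omega,z]=\frac{1+\sigma V_T}{2}\,p_\eta(\tau\mid\sigma)+\frac{\sigma H}{4}.\tag{8}$$

These four numbers sum to one. They are nonnegative, because $H=0$ if $V_T$ is decided and the first term is at least $\eta/4$ otherwise.

An example is a triple $x=(\omega,z,\sigma)$ of positive probability, and $c(x)=\sigma$. Its noise rate satisfies

$$|\eta(x)-\eta|=\frac{|H|\,(1/2-\eta)}{1+\sigma V_T+\sigma H}\le\Delta .$$

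Summing (8) over $\sigma$ eliminates $H$. Therefore *the joint distribution of $(\omega,z,y)$ does not depend on $a$.*

**The weak learner.** Fix $u_1,\dots,u_T$. All hypotheses returned before stage $t$ will be functions of $(\omega_{<t},z)$, so a filter submitted in stage $t$ is a function $w(\omega_{<t},z,y)$. Let $U$ be the indicator that $V_{t-1}$ is undecided, and define

$$w_\sigma=U\sum_\tau p_\eta(\tau\mid\sigma)\,w(\omega_{<t},z,\tau),\qquad b_\sigma=\mathbf E\big[w_\sigma(1+\sigma V_{t-1})\,z\big]\in\mathbb R^d .$$

Let $P$ be the orthogonal projection onto the subspace perpendicular to $b_1$ and $b_{-1}$. The weak learner returns

$$h=\begin{cases}V_{t-1}&\text{if }U=0,\\[2pt] \xi_t/2+\beta_t\langle P\psi(u_t),z\rangle&\text{if }U=1.\end{cases}\tag{9}$$

By (6), the linear term is at most $\beta_td\sqrt\kappa\le16\kappa d^2\bar\gamma\lambda^{-T}/\Delta\le1/2$ in absolute value. So $h$ takes values in $[-1,1]$. The rule (9) makes no use of $a$.

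## 4 Proof of the lower bound

We now show that this weak learner keeps a reordering of the given schedule, although its hypotheses say little about the target.

**Theorem 3** *For every $\eta\in(0,1/2)$ there is a constant $C$ with the following property. Let $M\ge16$ and $2\le K\le M$. Let $\gamma_1,\dots,\gamma_T>0$ have mean $\bar\gamma$ and maximum at most $K\bar\gamma$, and suppose that (5) holds. Then for every booster with budget $M$ there are a permutation $\pi$, an instance with $(\eta,\Delta)$-noise, and a weak learner that keeps the schedule $\gamma_{\pi(1)},\dots,\gamma_{\pi(T)}$, such that with probability at least $0.98$ the final classifier has error at least*

$$\max\left\{\frac18e^{-CT\bar\gamma^2},\ \ \frac12-C\sqrt T\,\bar\gamma-\frac\Delta4\right\}.\tag{10}$$

**Proof:** We first show that every classifier that depends only on $(\omega,z)$ has error at least (10). By (8) we have $\mathbf E[c\mid\omega,z]=V_T+H$, so the error is at least $\frac12\mathbf E[1-|V_T+H|]$.

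If $V_T$ is undecided then $|V_T+H|\le3/4$. This happens with probability at least $\mathbf E\chi(V_T)=\lambda^T$, so the error is at least $e^{-3g^2T}/8$. Also, $v^2\le1-\chi(v)$ at every position $v$ of the walk, so $\mathbf EV_T^2\le1-\lambda^T\le3g^2T$. The error is therefore at least $1/2-g\sqrt T-\Delta/4$. Since $g=O(\bar\gamma)$, this gives (10).

Now draw $a,u_1,\dots,u_T$ at random and run the booster with the weak learner (9). For a filter $w$ submitted in stage $t$, define

$$\bar w=\frac U2\sum_\tau w(\omega_{<t},z,\tau),\qquad\mu=\mathbf E\bar w,\qquad\nu=\mathbf E[\bar w\chi(V_{t-1})].$$

Then $2\eta\bar w\le w_\sigma\le2\bar w$ and $\mu/2\le\nu\le\mu$. Call the filter *heavy* if $\mu\ge1/(8M)$. For a heavy filter put

$$\Sigma=\frac1\nu\,\mathbf E\big[\bar w\chi(V_{t-1})\,zz^\top\big],\qquad Y=\varphi(a)^\top(\Sigma P-I)\,\psi(u_t).$$

*The filters barely change the inner products.* Under the weighting $\bar w\chi(V_{t-1})/\nu$, the vector $z$ has a density bounded by $16M\le e^q$. The diagonal entries of $\Sigma$ equal $1$, and the others are degree-two Fourier coefficients of this density. Thus (4) gives $\|\Sigma-I\|_F\le\sqrt2\,eq$. Since $I-P$ is a projection of rank at most two,

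$$\|\Sigma P-I\|_F\le\|(\Sigma-I)P\|_F+\|I-P\|_F\le\sqrt2\,eq+\sqrt2\le5q .$$

Neither the rule (9) nor the distribution of $(\omega,z,y)$ depends on $a$. So the filters of stage $t$, together with their $\mu$, $\Sigma$ and $P$, are determined by the booster's random choices and $u_1,\dots,u_{t-1}$. They are independent of $(a,u_t)$. By Lemma 2(b), the expected number of heavy filters with $|Y|>1$ is at most $1/100$.

Let $\mathcal G$ be the event that there is no such filter and that the permutation $\pi$ of Lemma 2(a) exists. Then $\mathbf{Pr}[\mathcal G]\ge0.98$.

*On $\mathcal G$ the schedule is kept.* Fix a filter $w$ of stage $t$ and a class $\sigma$ with $W:=\mathbf E[w\mathbf 1_{c=\sigma}]\ge1/M$. For a function $f$ of $(\omega,z)$, equation (8) gives

$$N(f):=2\,\mathbf E[Uw\mathbf 1_{c=\sigma}f]=\mathbf E\big[f\cdot\big(w_\sigma(1+\sigma V_T)+\sigma\bar wH\big)\big].$$

Because $V$ is a martingale,

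$$N(1)=\mathbf E[w_\sigma(1+\sigma V_{t-1})]+\sigma\mathbf E[\bar wH]\le3\mu+\Delta\mu/2\le4\mu.\tag{11}$$

On examples with $U=0$ we have $h=c$. If these make up at least three quarters of $W$, then the advantage on class $\sigma$ is at least $1/2\ge\gamma_{\pi(t)}$. Otherwise $N(1)/2>W/4$, so the filter is heavy by (11). In that case it suffices to prove $N(\sigma h)\ge\gamma_{\pi(t)}N(1)$.

For the coin in (9), we get from (7) that

$$N(\sigma\xi_t)=\mathbf E[w_\sigma\xi_tV_T]+\mathbf E[\bar w\,\xi_tH]\ \ge\ 2\eta g\mu-\Delta g\mu\ \ge\ \eta g\mu .$$

For the linear term, (7) and the orthogonality of $P\psi(u_t)$ to $b_\sigma$ give

$$\begin{aligned}N\big(\sigma\langle P\psi(u_t),z\rangle\big)&=\sigma\langle P\psi(u_t),b_\sigma\rangle+\alpha\lambda^{T-t+1}\nu\,\varphi(a)^\top\Sigma P\psi(u_t)\\&=\alpha\lambda^{T-t+1}\nu\,(k_t-\kappa+Y).\end{aligned}$$

On $\mathcal G$ we have $k_t>0$ and $Y\ge-1\ge-\kappa$. Using the choices of $\beta_t$ and $g$, we obtain

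$$\begin{aligned}N(\sigma h)&\ge\frac{\eta g\mu}2+8\bar\gamma\nu(k_t-2\kappa)\\&\ge\Big(\frac{\eta g}2-16\kappa\bar\gamma\Big)\mu+4\bar\gamma k_t\mu\ \ge\ \gamma_{\pi(t)}N(1),\end{aligned}$$

as required.

Finally, by averaging we can fix $a,u_1,\dots,u_T$ so that $\mathcal G$ has probability at least $0.98$ over the booster's random choices. This fixes the instance and $\pi$. Modify the weak learner to return $c$ itself whenever (9) would break the schedule. It now always keeps the schedule. On $\mathcal G$ the modification is never used, so the final classifier depends only on $(\omega,z)$ and its error is at least (10). $\square$

**Remark.** The theorem also holds with $\{-1,1\}$-valued weak hypotheses. Give each example an extra independent uniform coordinate for each call, and use it to round $h$ without changing its mean. Later filters can be averaged over these coordinates, and the proof is then unchanged.

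**Corollary 4** *Fix $\eta\in(0,1/2)$.*

*(a) For all $A,b>0$ there is a $b'>0$ such that the following holds when $\Delta\sqrt T$ is sufficiently large. Suppose that a booster with budget $M$ has error at most $\frac14+A\exp(-b\sum_t\gamma_t^2)$ with probability at least $1/2$, for all $(\eta,\Delta)$-noise and every schedule that the weak learner keeps. Then $\ln M\ge(\Delta\sqrt T)^{b'}$.*

*(b) Let $\Delta=T^{-1/2+\delta}$ for a constant $\delta\in(0,1/2)$, and let $T$ be large. Every booster with budget $T^{O(1)}$ can be forced, with probability at least $0.98$, to have error at least $0.45$ on a schedule with $\sum_t\gamma_t^2=T^{\Omega(1/\ln\ln T)}$.*

**Proof:** Choose a constant $\iota>0$ with $C\iota\le0.01$ and $\iota e^{C\iota^2}\le1$, and let $\bar\gamma=\iota/\sqrt T$. For $2\le K\le T/2$, take $\lfloor T/(2K)\rfloor$ advantages equal to $K\bar\gamma$, and give the others the common positive value that makes the mean $\bar\gamma$. Then $\sum_t\gamma_t^2\ge K\iota^2/4$.

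We may increase $M$ to $\max\{M,K,16\}$. If $\Delta\sqrt T\ge(\ln M)^{C\ln K}$, then (5) holds and Theorem 3 forces error at least $0.45$. For (a), take $K$ to be a constant with $Ae^{-bK\iota^2/4}<0.2$. For (b), take $\ln K=\delta\ln T/(C\ln\ln M)$, after increasing $M$ to at least $T$. $\square$

### 4.1 Skewed inner products that survive filtering

It remains to prove Lemma 2. We begin with a low-degree polynomial for which Markov's inequality is tight up to a constant factor. Such polynomials are classical in connection with the Chebyshev–Markov–Stieltjes inequalities [Sze39]. We give a direct construction on the cube.

**Lemma 5** *There is an absolute constant $C_0$ such that for $0<p\le1$ and $n\ge(2\ln(1/p)+16)^2$ there is a symmetric polynomial $Q_p:\{-1,1\}^n\to[0,\infty)$ of degree at most $6\ln(1/p)$ with $\mathbf{Pr}[Q_p\ge1]\ge p$ and $\mathbf EQ_p\le C_0p$.*

**Proof:** Let $G=\sum_iu_i/\sqrt n$. The standard binomial estimates from Stirling's formula give $\mathbf{Pr}[G=x]=O(n^{-1/2}e^{-x^2/2})$ for all $x$. They give a matching lower bound for attainable $x$ with $|x|\le n^{1/4}$.

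Let $m$ be odd with $(2m+16)^2\le n$, and let $\Gamma_m$ be the Chebyshev polynomial of degree $m$. Define

$$s=\frac{x^2-2m}{16m},\qquad Q(x)=4\left(\frac{x^2}{2m}\right)^m\left(\frac{\Gamma_m(s)}{ms}\right)^2 .$$

Since $\Gamma_m$ is odd, $Q$ is a nonnegative polynomial of degree at most $6m$.

For $|s|\le1$ we have $|\Gamma_m(s)|=|\sin(m\arcsin s)|$. This is at most $\min\{1,m|s|\}$, and it is at least $2ms/\pi$ when $0\le ms\le1$. Hence $Q(x)\ge1$ when $2m\le x^2\le2m+16$. This region contains an interval of length $\Omega(1/\sqrt m)$, so for an absolute constant $c_0\in(0,1]$,

$$\mathbf{Pr}[Q(G)\ge1]\ \ge\ \theta_m:=c_0e^{-m}/\sqrt m .$$

To bound the mean, put $v=|x|-\sqrt{2m}$. On $(0,\infty)$ the function $2m\ln x-x^2/2$ has second derivative at most $-1$ and is maximized at $\sqrt{2m}$. Therefore

$$(x^2/2m)^me^{-x^2/2}\le e^{-m}e^{-v^2/2}.$$

We always have $s\ge-1/8$ and $|ms|\ge|v|\sqrt m/16$. If $s>1$, then $v>2\sqrt{2m}$, so $2s\le v^2/(4m)\le e^{v^2/(8m)}$ and $\Gamma_m(s)^2\le(2s)^{2m}\le e^{v^2/4}$. In all cases, then,

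$$Q(x)e^{-x^2/2}\le4e^{-m}\min\Big\{1,\frac{256}{mv^2}\Big\}.$$

The attainable values of $G$ are spaced $2/\sqrt n$ apart. Summing over them gives $\mathbf EQ(G)=O\big(e^{-m}(m^{-1/2}+n^{-1/2})\big)=O(\theta_m)$.

If $p>\theta_1$, take $Q_p=1$. Otherwise take $Q_p=Q(G)$ for the largest odd $m$ with $\theta_m\ge p$. Then $m\le\ln(1/p)$ and $\theta_m\le\sqrt3e^2p$. $\square$

Next we combine these polynomials to dominate the given list. Let $J=\lceil\log_2K\rceil$ and $D=9J$.

**Lemma 6** *For $n\ge(3J+16)^2$ there is a symmetric polynomial $k:\{-1,1\}^n\to[1,\infty)$ of degree at most $D$, with $\mathbf Ek\le1+161C_0$, such that the following holds. For independent uniform $v_1,\dots,v_T$, with probability at least $0.99$ there is a permutation $\pi$ with $\gamma_{\pi(t)}\le\bar\gamma\,k(v_t)$ for all $t$.*

**Proof:** For $1\le j\le J$, let $N_j$ be the number of $t$ with $\gamma_t>2^{j-1}\bar\gamma$. Then $\sum_j2^jN_j\le\sum_t4\gamma_t/\bar\gamma=4T$. Put

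$$p_j=\min\{1,\ 40N_j/T+4^{-j}\},\qquad k=1+\sum_{j=1}^J2^jQ_{p_j}.$$

The bounds on the degree and the mean follow from Lemma 5.

Let $Z_j$ be the number of $t$ with $k(v_t)\ge2^j$. If $p_j=1$ then $Z_j=T$. Otherwise $Z_j$ is binomial with mean at least $40N_j$, and a Chernoff bound gives $\mathbf{Pr}[Z_j<N_j]\le e^{-5N_j}$.

Among indices $j$ with the same value of $N_j$ we need only consider the largest, since $Z_j$ is non-increasing in $j$. So $Z_j\ge N_j$ for all $j$, except with probability at most $\sum_{N\ge1}e^{-5N}<0.01$.

In that case match the two lists in sorted order. Suppose that the $i$-th largest advantage lies in $(2^{j-1}\bar\gamma,2^j\bar\gamma]$ with $j\ge1$. Then $i\le N_j\le Z_j$, so the $i$-th largest value of $k$ is at least $2^j$. Advantages at most $\bar\gamma$ are covered because $k\ge1$. $\square$

**Proof of Lemma 2:** Let $n=\lceil C_1q^7\rceil$ for a large absolute constant $C_1$. Since $K\le M$ we have $J\le2q$, so Lemma 6 applies. Let $k$ be the resulting polynomial and let $\kappa=\mathbf Ek$.

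Index the coordinates of $\mathbb R^d$ by the nonempty sets $S\subseteq\{1,\dots,n\}$ with $|S|\le D$. Then $d\le n^D=(\ln M)^{O(\ln K)}$. Define

$$\varphi(a)_S=|\hat k(S)|^{1/2}\,a^S,\qquad\psi(u)_S=\mathrm{sgn}(\hat k(S))\,|\hat k(S)|^{1/2}\,u^S .$$

As $k\ge0$, we have $|\hat k(S)|\le\kappa$, which gives the bound on the norms. Moreover $k_t=k(a\circ u_t)$, where $\circ$ is the coordinatewise product. The vectors $a\circ u_t$ are independent and uniform, so (a) follows from Lemma 6.

For (b), note that $0\le k/\kappa\le2n^D$. By symmetry, the $\binom nj\ge(n/D)^j$ coefficients of degree $j\le D$ are all equal. Applying (4) to $k/\kappa$ gives

$$|\hat k(S)|\le e\kappa\,\zeta^{|S|},\qquad\text{where }\ \zeta=\sqrt{D\ln(2n^D)/n}.$$

Since $D=O(q)$, a large enough $C_1$ ensures $\zeta\le1/(5e^2\kappa q^2)$.

Now view $Y=\varphi(a)^\top B\psi(u)$ as a function on $\{-1,1\}^{2n}$. Each entry $B_{S,S'}$ multiplies a different character $a^Su^{S'}$, and $S,S'$ are nonempty. By (3),

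$$\|Y\|_q^2\le\sum_{S,S'}q^{|S|+|S'|}\,|\hat k(S)|\,|\hat k(S')|\,B_{S,S'}^2\le(e\kappa q\zeta)^2\|B\|_F^2\le e^{-2}.$$

Markov's inequality gives $\mathbf{Pr}[|Y|>1]\le e^{-q}=1/(100M)$. $\square$

## 5 Extensions

We now give upper bounds that complement Theorem 3. All filters in this section ignore $y$, so the weak learner is only run on data with the original noise rates $\eta(x)$.

### 5.1 Non-increasing advantages

We use the routing rule of [LS08] with step sizes $s_1,\dots,s_T\ge0$ that are fixed in advance and not all zero. Every example starts at location $0$, and stages with $s_t=0$ are skipped. In any other stage the weak learner is called once for each location $v$, and returns some $h$. An example at $v$ moves to $v+s_th(x)$, and is then randomly rounded, without bias, to an adjacent multiple of $s_t/2$. The output is the sign of the final location.

The next lemma is essentially the analysis of [LS05, LS08], with rare classes accounted for.

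**Lemma 7** *Suppose that this program makes $N$ calls and that the weak learner keeps the schedule $\gamma_1,\dots,\gamma_T$. Then, whatever the noise, the error is at most*

$$\frac{2N}M+\exp\left(-\frac{(\sum_ts_t\gamma_t)^2}{5\sum_ts_t^2}\right).$$

**Proof:** Consider the positive examples. For $\theta>0$ let

$$\Phi_t(v)=\min\Big\{1,\ \exp\Big(-\theta v+\sum_{r>t}\big(\tfrac98\theta^2s_r^2-\theta s_r\gamma_r\big)\Big)\Big\}.$$

A step in stage $t$ has absolute value at most $3s_t/2$. At a location $v$ whose positive examples have mass at least $1/M$, their mean step is at least $s_t\gamma_t$. Hoeffding's lemma and the concavity of $\min\{1,\cdot\}$ show that their mean value of $\Phi_t$ after the step is at most $\Phi_{t-1}(v)$. At the other locations the potential rises by at most $1$, on a total mass of at most $N/M$.

Since $\Phi_T(v)=1$ for $v\le0$, the misclassified positive examples have mass at most $\mathbf{Pr}[c=1]\Phi_0(0)+N/M$. Take $\theta=4\sum_ts_t\gamma_t/(9\sum_ts_t^2)$, and add the symmetric bound for the negative examples. $\square$

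With all $s_t=1$ the error is at most $O(T^2/M)+e^{-T\bar\gamma^2/5}$ for every ordering. This is the upper bound that Theorem 3 matches. For a sorted schedule we can do much better.

**Theorem 8** *For every $\epsilon\in(0,1)$ there is a booster with budget $\mathrm{poly}(T)/\epsilon$ with the following guarantee. If $\eta(x)\le\eta_{\max}<1/2$ for all $x$, and the weak learner keeps an unknown schedule $\gamma_1\ge\dots\ge\gamma_T$, then the error is at most*

$$\frac1{1-2\eta_{\max}}\left(\epsilon+\exp\Big(-\frac1{20}\sum_{t=1}^T\gamma_t^2\Big)\right).$$

**Proof:** Let $R=\lfloor\log_2T\rfloor+1$. For $0\le j<R$, let $I_j$ be the set of integers in $(2^{j-1},2^j]$. For every nonzero vector $(n_0,\dots,n_{R-1})$ of nonnegative integers with sum at most $2R$, build the program with $s_t=\sqrt{n_j/|I_j|}$ for $t\in I_j$, and $s_t=0$ for $t>2^{R-1}$. Build all these programs in parallel, and output the one that disagrees least often with $y$.

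There are at most $\binom{3R}R\le8T^3$ programs. Their nonzero step sizes lie in $[T^{-1/2},\sqrt{2R}]$, so the total number $N$ of calls is polynomial in $T$. Take $M\ge2N/\epsilon$.

Let $E_j=|I_j|\gamma_{2^j}^2$ and $E=\sum_jE_j$. By monotonicity, $\sum_t\gamma_t^2\le\sum_j2^j\gamma_{2^j}^2\le2E$. Consider the vector $n_j=\lfloor2RE_j/E\rfloor$, whose sum lies between $R$ and $2R$. Its step sizes satisfy

$$\sum_ts_t^2=\sum_jn_j,\qquad\sum_ts_t\gamma_t\ge\sum_j\sqrt{n_jE_j}\ge\sqrt{\frac E{2R}}\sum_jn_j .$$

Hence $(\sum_ts_t\gamma_t)^2/\sum_ts_t^2\ge E/2\ge\frac14\sum_t\gamma_t^2$. By Lemma 7, this program has error at most $\epsilon+\exp(-\frac1{20}\sum_t\gamma_t^2)$.

Any classifier $f$ satisfies $\mathbf{Pr}[f\ne y]=\mathbf E\,\eta(x)+\mathbf E[(1-2\eta(x))\mathbf 1_{f\ne c}]$. So the error of the selected program is at most $1/(1-2\eta_{\max})$ times that of the best one. $\square$

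### 5.2 Arbitrary advantages with a larger budget

Our last booster uses the splitting and merging method of [MM02, KS05]. Non-uniform noise makes each merge slightly inaccurate, so we merge only occasionally and let the program grow as a tree in between.

**Theorem 9** *Let $0<\epsilon<1/2$ and $\Delta\le(1-2\eta)\epsilon/2$. There is a booster with budget $\mathrm{poly}(T/\epsilon)\cdot\exp(O(T\Delta^2/\epsilon^2))$ whose error, under $(\eta,\Delta)$-noise and for every schedule that the weak learner keeps, is at most*

$$3\epsilon+2\prod_{t=1}^T\sqrt{1-\gamma_t^2}.$$

**Proof:** For a node $v$, let $m_v$ be the probability of reaching it and let $r_v$ be the fraction of its examples that are positive. The booster knows $m_v$. It also knows

$$\hat r_v=\frac12+\frac{\mathbf E[y\mid v]}{2(1-2\eta)},\qquad\text{and}\qquad|\hat r_v-r_v|\le\delta:=\frac\Delta{1-2\eta}\le\frac\epsilon2 .$$

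Let $\rho=\max\{\delta,\epsilon/\sqrt T\}$ and $\ell=\lceil18T\rho^2/\epsilon^2\rceil$. Put $N=2(T+1)2^\ell\lceil1/\rho\rceil$ and $M=\lceil2N/\epsilon^2\rceil$. This budget has the stated size.

The booster starts from a single root and applies three rules.

1. *Splitting.* In each stage it calls the weak learner at every live node. It replaces the node by two children, which an example enters with probabilities $(1\pm h(x))/2$.
2. *Freezing.* The root, or a new child, is frozen if $m_v<\epsilon/N$ or $\hat r_v\notin[\epsilon,1-\epsilon]$. Otherwise it is live.
3. *Merging.* After every $\ell$-th stage it divides $[0,1]$ into $\lceil1/\rho\rceil$ equal intervals, and merges the live nodes whose $\hat r_v$ lie in the same interval.

Frozen nodes and final live nodes predict $1$ exactly when $\hat r_v\ge1/2$. At most $N$ nodes are created. Every live node has $r_v\in[\epsilon/2,1-\epsilon/2]$ and $m_v\ge\epsilon/N$, so the promise applies to both of its classes.

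Let $f(r)=\sqrt{r(1-r)}$, and let $Z=\sum_vm_vf(r_v)$, summed over the live nodes. Initially $Z\le1/2$, and freezing can only decrease $Z$.

Suppose that the hypothesis at a node of stage $t$ has advantages $a_+,a_-\ge\gamma_t$ on the two classes. By the Cauchy–Schwarz inequality, splitting multiplies the node's contribution by

$$\frac{\sqrt{(1+a_+)(1-a_-)}+\sqrt{(1+a_-)(1-a_+)}}2\le\sqrt{1-\Big(\frac{a_++a_-}2\Big)^2}\le\sqrt{1-\gamma_t^2}.$$

In a merged group the values $r_v$ span an interval of length at most $3\rho$. Let $f_0$ be the minimum of $f$ on this interval, so that $f_0^2\ge\epsilon/4$ and $|f''|\le1/(4f_0^3)$ there. By Taylor's theorem, merging multiplies the group's contribution by at most

$$1+\frac{9\rho^2}{8f_0^4}\le1+\frac{18\rho^2}{\epsilon^2}.$$

There are at most $T/\ell$ rounds of merging, so together they cost a factor of at most $e$. At the end, therefore, $Z\le(e/2)\prod_t\sqrt{1-\gamma_t^2}$.

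Nodes frozen for having small mass contribute at most $\epsilon$ to the error in total. Any other frozen node contributes at most $(\epsilon+\delta)m_v$. A final live node contributes at most $(\min\{r_v,1-r_v\}+2\delta)m_v\le(f(r_v)+\epsilon)m_v$. The total is at most $3\epsilon+Z$. $\square$

Take $\epsilon=1/12$ and $\Delta\le(1-2\eta)/24$, and let $M^*$ be the least budget that guarantees error $\frac14+2\exp(-\frac12\sum_t\gamma_t^2)$. For large $\Delta\sqrt T$, Theorem 9 and Corollary 4 give

$$(\Delta\sqrt T)^{\Omega(1)}\ \le\ \ln M^*\ \le\ O\big((\Delta\sqrt T)^2+\ln T\big).$$

We have not determined the correct power of $\Delta\sqrt T$. In particular, the exponent $b'$ in Corollary 4 shrinks as $b$ does, and we do not know whether this is necessary.
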